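\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Bias}{\operatorname{Bias}}

\title{The Worst-Case Bias of Fixed-$k$ Nearest Neighbor Functional Estimators on Regular Euclidean Sets of Fractional Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
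Fixed-$k$ nearest neighbor estimators of entropy and related functionals have bias $O(n^{-\beta/D})$ for $\beta$-H\"older densities on a space of scaling (Ahlfors) dimension $D$. We study when this rate is exact. We assume a compact space with a known reference measure and no distance ties, densities bounded above and below, $\beta\le1$ and $\beta<D$. We prove that the worst-case bias has order exactly $n^{-\beta/D}$ on \emph{every} such subset of Euclidean space of non-integer dimension, whereas it is $o(n^{-\beta/D})$ on rectifiable ones. The proof rests on a new rigidity theorem of Marstrand type: an Ahlfors regular measure on $\R^N$ whose neighbor relation is symmetric has integer dimension. We also give an explicit correction that keeps $k$ fixed and reduces the bias to $O(n^{-2\beta/D}+n^{-1})$ on all spaces of scaling dimension $D$. For Shannon entropy and $k\ge2$, the corrected estimator attains the parametric rate when $\beta\ge D/4$, and no estimator does so when $\beta<D/4$.
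\end{abstract}

\section{Introduction}

Nearest neighbor estimators of entropies and divergences are used in goodness-of-fit testing, in measuring dependence and in learning from distributions. Their definition needs only a metric and a reference measure, so they apply on curved or irregular sets as readily as on a cube. Singh and P\'oczos \cite{SP} analyzed bias-corrected estimators of
\[F(P)=\E_{X\sim P}\,f(p(X))\]
that use a fixed number $k$ of neighbors. Their bias bound $O(n^{-\beta/D})$ is formulated for any space in which balls of radius $r$ have measure of order $r^D$. It gives the parametric rate for $\beta\ge D/2$, while the minimax threshold on a cube is $\beta=D/4$ \cite{BM}. This leaves open whether the gap belongs to the estimators or to the proof, which bounds the local errors in absolute value and so ignores any cancellation among them.

The {\bf purpose of this paper} is to show that the geometry of the space decides the answer. Our results concern compact spaces without distance ties and densities bounded above and below, with $\beta\le1$ and $\beta<D$. They are summarized in Table~\ref{tab}.

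\begin{enumerate}
\item On every subset of $\R^N$ of non-integer scaling dimension, the worst-case bias has order exactly $n^{-\beta/D}$ (Theorem~\ref{thm:main}). No self-similarity is assumed, and the lower bound holds at every large $n$. Subject to a moment condition on $k$, it applies to all four estimators listed in \cite{SP}.
\item First-order errors cancel between points that are neighbors of \emph{each other}. In any metric space satisfying a thin-shell condition, the worst-case bias is $o(n^{-\beta/D})$ if and only if the fraction of one-sided neighbor pairs tends to zero (Theorem~\ref{thm:crit}). On rectifiable sets this fraction always tends to zero, and the bias is $o(n^{-\beta/D})$.
\item The loss is avoidable. A correction that uses one more neighbor removes the first-order error at each point, whatever the geometry (Theorem~\ref{thm:bal}).
\end{enumerate}

\begin{table}[h]
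\centering
\begin{tabular}{lcc}
\toprule
Space of scaling dimension $D$ & Usual estimator & Corrected estimator\\
\midrule
Arbitrary & $O(n^{-\beta/D})$ \cite{SP} & $O(n^{-2\beta/D}+n^{-1})$\\
Rectifiable subset of $\R^N$ & $o(n^{-\beta/D})$ & $O(n^{-2\beta/D}+n^{-1})$\\
Subset of $\R^N$, $D$ not an integer & $\asymp n^{-\beta/D}$ & $O(n^{-2\beta/D}+n^{-1})$\\
\bottomrule
\end{tabular}
\caption{Worst-case bias under \ref{A1}--\ref{A3}, over $\beta$-H\"older densities bounded above and below, with $\beta\le1$ and $\beta<D$.}
\label{tab}
\end{table}

The main difficulty is to exclude cancellation on all sets of fractional dimension at once. We show that cancellation produces a blow-up limit $\nu$ of the reference measure in which, up to the mass of spheres,
\begin{equation}\label{eq:intro}
\nu(B(x,|x-y|))=\nu(B(y,|x-y|))\qquad\text{for all }x,y\in\spt\nu .
\end{equation}
We then prove that a regular measure with this property has integer dimension (Theorem~\ref{thm:rigid}). This geometric statement may be useful elsewhere.

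\section{Problem statement and notation}

Let $(\X,d)$ be a compact metric space with a known Borel probability measure $\mu$. We write $B(x,r)$ for closed balls and $B^\circ(x,r)$ for open balls. We observe IID samples $X_1,\dots,X_n$ from a law $P$ with density $p$ relative to $\mu$. Fix $0<p_*<1<p^*$, $L>0$ and $\beta\in(0,1]$, and let
\[\cP=\Big\{p:\ \int p\,d\mu=1,\ \ p_*\le p\le p^*,\ \ [p]_\beta\le L\Big\},\qquad
[u]_\beta=\sup_{x\ne y}\frac{|u(x)-u(y)|}{d(x,y)^\beta}.\]

Let $\e_j(x)$ be the distance from $x$ to its $j$th nearest sample, leaving out $x$ itself if it is a sample. The corresponding normalized volume is
\[V_j(x)=n\,\mu\big(B(x,\e_j(x))\big).\]
We also need population neighborhoods. For $t\in(0,1]$, put
\[r_t(x)=\inf\{r:\mu(B(x,r))\ge t\},\qquad M_tu(x)=\frac1t\int_{B(x,r_t(x))}u\,d\mu .\]
The function $r_t$ is $1$-Lipschitz. We call $y$ a $t$-neighbor of $x$ if $d(x,y)\le r_t(x)$. The fraction of neighbor pairs that are one-sided is
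\[A(t)=\frac1t\,(\mu\otimes\mu)\{(x,y):r_t(y)<d(x,y)\le r_t(x)\}.\]
For $t>1$ we set $M_t=M_1$ and $A(t)=A(1)$.

For a measure $\nu$ on $\R^N$, write $\nu_{x,r}(S)=r^{-D}\nu(x+rS)$. The set $\Tan(\nu,x)$ of \emph{tangent measures} consists of the nonzero weak limits of positive multiples of $\nu_{x,r_j}$ with $r_j\to0$. Weak convergence is tested against compactly supported continuous functions. A measure is \emph{flat} if it is a positive multiple of Lebesgue measure on a linear subspace.

We write $\Gamma_j$ for a Gamma variable of shape $j$ and rate $1$, and $\psi$ for the digamma function. Constants may depend on the space, the class and the estimator (including $k$), but not on $n$ or $p$. All bounds are for sufficiently large $n$.

\section{Estimators}

\subsection{Fixed-$k$ functional estimators}

We describe an estimator and its target by a single function $g$:
\begin{equation}\label{eq:est}
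\hat F=\frac1n\sum_{i=1}^n g(V_k(X_i)),\qquad f(z)=\E\,g(\Gamma_k/z).
\end{equation}
The second relation is the bias correction; see \cite{Ryu} for its systematic use. The Kozachenko--Leonenko estimator \cite{KL} has $g(v)=\psi(k)-\log v$ and $f=\log$. The R\'enyi estimator \cite{LPS} has $g(v)=\frac{\Gamma(k)}{\Gamma(k+1-\alpha)}v^{1-\alpha}$ and $f(z)=z^{\alpha-1}$, with $\alpha\ne1$. Other customary normalizations, such as $n-1$ or $e^{\psi(n)}$ in place of $n$, change the mean by $O(1/n)$.

\subsection{Balanced estimators}

The \emph{balanced} version of \eqref{eq:est} is
\begin{equation}\label{eq:bal}
\tilde F=\hat F-\frac1n\sum_{i=1}^nV_k(X_i)\,g'(V_k(X_i))+k\int g'(V_{k+1}(x))\,d\mu(x).
\end{equation}
For Shannon entropy this reads $\tilde F=\hat F+1-\int k/V_{k+1}\,d\mu$. Thus one subtracts the excess mass of a nearest neighbor density estimate. The integral in \eqref{eq:bal} may be replaced by an average over $n$ independent draws from $\mu$ without changing any rate below.

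\section{Related work}

\subsection{Estimating density functionals}

The threshold $D/4$ comes from Birg\'e and Massart \cite{BM}, and our minimax lower bound is their construction carried over to metric spaces. The balanced estimator is a fixed-$k$ counterpart of the first-order von Mises correction \cite{Kan}. For Shannon entropy it is also related to the variational formula used in \cite{NWJ}. Those methods start from a consistent estimate of the density or density ratio. Here the density estimate is inconsistent, and the cancellation comes from pairing the $k$th neighbor of a sample with the $(k+1)$th neighbor of a reference point.

\subsection{Prior analysis of fixed-$k$ estimators}

With Lebesgue measure as reference, much is now known. There are bias expansions and efficiency results for smooth densities \cite{DF,BSY}, bounds on boundary bias \cite{GOV}, near-minimax rates for densities that may vanish \cite{JGH}, and rates for divergences and general functionals \cite{ZL,Ryu}. Limit theorems are available on manifolds \cite{PY} and for stabilizing statistics on metric spaces \cite{LSY}. For general spaces of scaling dimension $D$, the closest results are the upper bounds of \cite{SP,SP2}. We know of no earlier matching lower bound on sets of fractional dimension. The uneven in-degrees of neighbor graphs, which drive our lower bound, are studied in data analysis under the name \emph{hubness} \cite{Hub}.

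\subsection{Rigidity of measures}

Marstrand \cite{Mar} proved that $D$ is an integer if $\mu(B(x,r))/r^D$ has a positive finite limit on a set of positive measure in $\R^N$. Preiss \cite{Pre} obtained rectifiability from the same hypothesis. Kirchheim and Preiss \cite{KP} showed that if the mass of a ball centered on the support depends only on its radius, then the support is an analytic variety. Condition \eqref{eq:intro} is weaker than theirs, since it compares two centers at only one radius. We borrow two devices from this literature: reduction of the ambient dimension by blow-up, and analyticity of a Gaussian convolution. Compact families that are invariant under magnification appear in Furstenberg's work \cite{Fur}.

\section{Discussion of assumptions}

All statistical results use the following assumptions unless we say otherwise.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} \emph{Scaling dimension.} There are $D,c_0,C_0>0$ with $c_0r^D\le\mu(B(x,r))\le C_0r^D$ for all $x\in\X$ and $0<r\le\diam\X$, and $\diam\X>0$.
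\item\label{A2} \emph{No ties.} For $\mu$-almost every $x$, the function $r\mapsto\mu(B(x,r))$ is continuous and vanishes at $0$.
\item\label{A3} \emph{The estimator.} We have $g\in C^2(0,\infty)$ and $g'\ne0$ almost everywhere. For some $a_0\in[0,k/2)$ and $a_1\ge0$,
\[|g(v)|+v|g'(v)|+v^2|g''(v)|\le C(v^{-a_0}+v^{a_1}).\]
\end{enumerate}
Assumption \ref{A1} is the compact form of the definition in \cite{SP}, and gives $r_t\asymp t^{1/D}$ uniformly. Assumption \ref{A2} gives $\mu(B(x,r_t(x)))=t$ for almost every $x$, so $A(t)\le1$. In $\R^N$ it holds whenever hyperplanes are $\mu$-null, by Fubini's theorem, since the points equidistant from two given points form a hyperplane. This covers the middle-thirds Cantor set, the Sierpi\'nski gasket and carpet, and the Menger sponge. Assumption \ref{A3} holds for Shannon entropy for every $k$, with $a_0$ arbitrarily small. It holds for the R\'enyi estimator when $k>2(\alpha-1)$.

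Unlike \cite{SP}, we keep densities away from zero. This strengthens our lower bounds and restricts our upper bounds. One further condition is used only for the converse in Theorem~\ref{thm:crit}.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\setcounter{enumi}{3}
\item\label{A4} \emph{Thin shells.} $\displaystyle\lim_{\eta\to0}\limsup_{r\to0}\sup_{x\in\X}r^{-D}\mu\big(B(x,r)\setminus B(x,(1-\eta)r)\big)=0$.
\end{enumerate}

\section{Preliminary lemmas}

This section gives the chain of ideas, and the appendix contains the proofs. We first isolate the part of the bias that is linear in the local averaging error. Let $\pi(v)=v^{k-a_0-1}e^{-p_*v/2}$.

\begin{lemma}[Local Expansion]\label{lem:exp}
Let $p_*\le p\le p^*$ and $j\in\{k,k+1\}$. Let $G\in C^1(0,\infty)$ satisfy $|G(v)|+v|G'(v)|\le C(v^{k-a_0-j}+v^{a_1})$. Compute $V_j(x)$ from $n-1$ or $n$ IID samples. Then, uniformly over almost every $x$, with $z=p(x)$ and $\delta_v=z-M_{v/n}p(x)$,
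\[\E\,G(V_j(x))=\E\,G(\Gamma_j/z)+\int_0^\infty G'(v)\frac{v^jz^{j-1}e^{-vz}}{\Gamma(j)}\,\delta_v\,dv
+O\Big(\frac1n+\int_0^\infty\pi(v)\,\delta_v^2\,dv\Big).\]
\end{lemma}

Define
\[K(v,z)=g'(v)\frac{(vz)^ke^{-vz}}{\Gamma(k)},\qquad
\Lambda_n(q;u)=\int_\X\int_0^\infty K(v,q(x))\,(u-M_{v/n}u)(x)\,dv\,d\mu(x).\]
Since $|u-M_tu|\le C[u]_\beta t^{\beta/D}$, integrating Lemma~\ref{lem:exp} against $P$ gives, uniformly over $\cP$,
\begin{equation}\label{eq:first}
\E\hat F-F(P)=\Lambda_n(p;p)+O(n^{-2\beta/D}+n^{-1}).
\end{equation}

To bound $\Lambda_n$ from below, we need a test function for which the local errors cannot cancel. The neighborhood radius itself is such a function, because a one-sided pair always points from a larger radius to a smaller one.

\begin{lemma}[Positivity]\label{lem:pos}
For $t\in(0,1]$, let $\Theta(t)=t^{-1/D}\int(r_t-M_tr_t)\,d\mu$. Then
\begin{equation}\label{eq:pos}
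\Theta(t)=t^{-1-1/D}\iint_{r_t(y)<d(x,y)\le r_t(x)}\big(r_t(x)-r_t(y)\big)\,d\mu(y)\,d\mu(x)\ \ge0 .
\end{equation}
Moreover, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:AT}
A(t)\le\frac1t\int\mu\big(B(x,r_t(x))\setminus B(x,(1-\eta)r_t(x))\big)\,d\mu(x)+\frac C\eta\,\Theta(t).
\end{equation}
\end{lemma}

The estimator mixes neighborhoods of all masses $v/n$, and different masses could cancel each other. Varying the local height of the density separates them. Write $\Bias_n=\sup_{p\in\cP}|\E\hat F-F(P)|$.

\begin{lemma}[Separation of Scales]\label{lem:sep}
Let $\beta<D$. If $n^{\beta/D}\Bias_n\to0$ along a sequence of sample sizes, then $\Theta(v/n)\to0$ along that sequence for every $v>0$.
\end{lemma}

The last ingredient is purely geometric. Let $\cR$ be the set of Radon measures $\nu$ on Euclidean $\R^N$ such that $0\in\spt\nu$ and $c_0r^D\le\nu(B(x,r))\le C_0r^D$ for all $x\in\spt\nu$ and $r>0$. Call $\nu\in\cR$ \emph{reciprocal} if
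\[\nu(B^\circ(x,|x-y|))\le\nu(B(y,|x-y|))\qquad\text{for all }x,y\in\spt\nu .\]
Call $\cM\subset\cR$ \emph{invariant} if $\nu_{x,r}\in\cM$ whenever $\nu\in\cM$, $x\in\spt\nu$ and $r>0$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Every nonempty, weakly closed, invariant family of reciprocal measures in $\cR$ contains a flat measure. In particular, if $\cR$ contains a reciprocal measure, then $D$ is an integer.
\end{theorem}

The support of a regular measure may be totally disconnected, so at the outset there is nothing to differentiate along. The proof first uses reciprocity to construct Lipschitz curves inside the support of a suitable blow-up. It then compares the two ends of a neighbor pair as one end moves along such a curve.

\section{Main results}

We begin with a criterion for general metric spaces.

\begin{theorem}[Criterion for Cancellation]\label{thm:crit}
Assume \ref{A1}--\ref{A3} and $\beta<D$. Then
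\begin{equation}\label{eq:upper}
\Bias_n\le Cn^{-\beta/D}\int_0^\infty\pi(v)v^{\beta/D}A(v/n)\,dv+C(n^{-2\beta/D}+n^{-1}).
\end{equation}
Hence $\Bias_n=o(n^{-\beta/D})$ if $A(t)\to0$ as $t\to0$. This happens whenever $\lim_{r\to0}\mu(B(x,r))/r^D$ exists $\mu$-almost everywhere, and in particular for $D$-rectifiable $\mu$ on $\R^N$. Conversely, under \ref{A4}, $\Bias_n=o(n^{-\beta/D})$ implies $A(t)\to0$.
\end{theorem}

Our main theorem shows that in fractional dimension no Euclidean set allows this cancellation.

\begin{theorem}[Exact Bias Rate]\label{thm:main}
Let $\X\subset\R^N$ carry the Euclidean metric, and assume \ref{A1}--\ref{A3} and $\beta<D$. Suppose that $D$ is not an integer or, more generally, that on a set of positive measure $\mu$ has no flat tangent measure. Then there are $c,C>0$ such that, for all large $n$,
\[c\,n^{-\beta/D}\le\sup_{p\in\cP}\big|\E\hat F-F(P)\big|\le C\,n^{-\beta/D}.\]
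If $\beta<1$, there is also a single $p\in\cP$ with $\limsup_n n^{\beta/D}|\E\hat F-F(P)|>0$.
\end{theorem}

The more general hypothesis includes some sets of integer dimension, such as the four-corner Cantor set, whose blow-ups are totally disconnected. The theorem does not extend to arbitrary metrics. A circle with arc length raised to the power $1/D$ has scaling dimension $D$ for any $D>1$, and there $A\equiv0$.

The same rate holds for divergences. Let $V_k'$ be the normalized volume computed from an independent sample of size $n$ with density $q\in\cP$. The estimators of \cite{WKV} and \cite{PS} average, over the $X_i$,
\[\log\frac{V_k'}{V_k}\qquad\text{and}\qquad\frac{\Gamma(k)^2}{\Gamma(k-\alpha+1)\Gamma(k+\alpha-1)}\Big(\frac{V_k'}{V_k}\Big)^{\alpha-1},\]
where we take $0<|\alpha-1|<k/2$. Given $X_i$, the two volumes are independent, so Lemma~\ref{lem:exp} bounds the bias by $O(n^{-\beta/D})$. For $q\equiv1$, the same lemma shows that the means differ by $O(1/n)$ from those of the Shannon and R\'enyi estimators. Under the hypotheses of Theorem~\ref{thm:main}, both divergence estimators therefore have worst-case bias of order $n^{-\beta/D}$.

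We next show that balancing removes the first-order term.

\begin{theorem}[Bias of the Balanced Estimator]\label{thm:bal}
Assume \ref{A1}--\ref{A3}. For every density with $p_*\le p\le p^*$,
\begin{equation}\label{eq:balbias}
|\E\tilde F-F(P)|\le\frac Cn+C\int_0^\infty\pi(v)\,\|p-M_{v/n}p\|_{L^2(\mu)}^2\,dv .
\end{equation}
On $\cP$ this is $O(n^{-2\beta/D}+n^{-1})$. For Shannon entropy there is an exact formula, which does not need \ref{A1}. Let $\bar p(x)$ be the $\mu$-average of $p$ over the $k$-NN ball of $x$ among $n-1$ samples. Then, for all $n>k$,
\begin{equation}\label{eq:exact}
F(P)-\E\big[\tilde F+\log n-\psi(n)\big]=\E\int\Big(p\log\frac p{\bar p}-p+\bar p\Big)d\mu\ \ge0 .
\end{equation}
\end{theorem}

The bound \eqref{eq:balbias} can also use smoothness beyond $\beta=1$. On a flat torus, for instance, $|p-M_tp|\le Ct^{\beta/D}$ holds for $\beta$-H\"older densities with $\beta\le2$, so the rate $n^{-2\beta/D}+n^{-1}$ extends to that range.

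The variance argument of \cite{SP} uses a deterministic bound on the in-degrees of the neighbor graph. Moment bounds are enough, as in stabilization theory \cite{LSY}, and \ref{A1} supplies them.

\begin{theorem}[Variance Bound]\label{thm:var}
Assume \ref{A1}--\ref{A3} and $p_*\le p\le p^*$. Then $\Var[\hat F]\le C/n$. If $k>2a_0+1$, then also $\Var[\tilde F]\le C/n$.
\end{theorem}

\section{Conclusions and discussion}

The bias and variance bounds combine as follows. The condition on $\varphi$ below holds for Shannon entropy and for R\'enyi functionals with $\alpha\notin\{0,1\}$.

\begin{corollary}[MSE Rates]\label{cor}
Assume \ref{A1}--\ref{A3}, $\beta<D$, and $\varphi''(1)\ne0$, where $\varphi(z)=zf(z)$.
\begin{enumerate}[label=(\roman*)]
\item Under the hypotheses of Theorem~\ref{thm:main}, $\sup_\cP\E(\hat F-F(P))^2\asymp n^{-2\beta/D}+n^{-1}$.
\item If $k>2a_0+1$, then $\sup_\cP\E(\tilde F-F(P))^2\le C(n^{-4\beta/D}+n^{-1})$.
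\item Every estimator has worst-case MSE over $\cP$ at least $c\,(n^{-8\beta/(4\beta+D)}+n^{-1})$.
\end{enumerate}
\end{corollary}

On Euclidean sets of fractional dimension, then, $D/2$ is the true parametric threshold of the usual estimators, while the balanced ones reach the optimal threshold $D/4$. As an example, take Lipschitz densities on the Menger sponge, where $D=\log20/\log3$. The Kozachenko--Leonenko estimator has worst-case MSE of order $n^{-2/D}\approx n^{-0.73}$ for every fixed $k$. Its balanced version with $k=2$ has worst-case MSE of order $1/n$.

{\bf Limitations:} The constant $c$ in Theorem~\ref{thm:main} comes from compactness. It is not explicit, and we do not determine its dependence on $k$. For measures of integer dimension that have both flat and non-flat tangents at almost every point, we have only the criterion of Theorem~\ref{thm:crit}. For $\beta<D/4$, the bound in (ii) does not match the bound in (iii).

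{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{BSY} T. Berrett, R. Samworth and M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.}, 2019.
\bibitem{BM} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 1995.
\bibitem{DF} S. Delattre and N. Fournier. On the Kozachenko--Leonenko entropy estimator. \emph{J. Statist. Plann. Inference}, 2017.
\bibitem{Fur} H. Furstenberg. Ergodic fractal measures and dimension conservation. \emph{Ergodic Theory Dynam. Systems}, 2008.
\bibitem{GOV} W. Gao, S. Oh and P. Viswanath. Demystifying fixed $k$-nearest neighbor information estimators. arXiv:1604.03006.
\bibitem{JGH} J. Jiao, W. Gao and Y. Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. \emph{NeurIPS}, 2018.
\bibitem{Kan} K. Kandasamy, A. Krishnamurthy, B. P\'oczos, L. Wasserman and J. Robins. Nonparametric von Mises estimators for entropies, divergences and mutual informations. \emph{NIPS}, 2015.
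\bibitem{KP} B. Kirchheim and D. Preiss. Uniformly distributed measures in Euclidean spaces. \emph{Math. Scand.}, 2002.
\bibitem{KL} L. Kozachenko and N. Leonenko. Sample estimate of the entropy of a random vector. \emph{Probl. Inf. Transm.}, 1987.
\bibitem{LSY} R. Lachi\`eze-Rey, M. Schulte and J. Yukich. Normal approximation for stabilizing functionals. \emph{Ann. Appl. Probab.}, 2019.
\bibitem{LPS} N. Leonenko, L. Pronzato and V. Savani. A class of R\'enyi information estimators for multidimensional densities. \emph{Ann. Statist.}, 2008.
\bibitem{Mar} J. Marstrand. The $(\varphi,s)$ regular subsets of $n$-space. \emph{Trans. Amer. Math. Soc.}, 1964.
\bibitem{Mat} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{NWJ} X. Nguyen, M. Wainwright and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inform. Theory}, 2010.
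\bibitem{PY} M. Penrose and J. Yukich. Limit theory for point processes in manifolds. \emph{Ann. Appl. Probab.}, 2013.
\bibitem{PS} B. P\'oczos and J. Schneider. On the estimation of $\alpha$-divergences. \emph{AISTATS}, 2011.
\bibitem{Pre} D. Preiss. Geometry of measures in $\R^n$: distribution, rectifiability, and densities. \emph{Ann. of Math.}, 1987.
\bibitem{Hub} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{JMLR}, 2010.
\bibitem{Ryu} J. Ryu, S. Ganguly, Y.-H. Kim, Y.-K. Noh and D. Lee. Nearest neighbor density functional estimation from inverse Laplace transform. \emph{IEEE Trans. Inform. Theory}, 2022.
\bibitem{SP} S. Singh and B. P\'oczos. Finite-sample analysis of fixed-$k$ nearest neighbor density functional estimators. \emph{NIPS}, 2016. arXiv:1606.01554.
\bibitem{SP2} S. Singh and B. P\'oczos. Analysis of $k$-nearest neighbor distances with application to entropy estimation. arXiv:1603.08578.
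\bibitem{WKV} Q. Wang, S. Kulkarni and S. Verd\'u. Divergence estimation for multidimensional densities via $k$-nearest-neighbor distances. \emph{IEEE Trans. Inform. Theory}, 2009.
\bibitem{ZL} P. Zhao and L. Lai. Minimax optimal estimation of KL divergence for continuous distributions. arXiv:2002.11599.
\end{thebibliography}}

\appendix

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $m\in\{n-1,n\}$ be the number of samples, and let $x$ be as in \ref{A2}. For $v<n$, the event $V_j(x)\le v$ almost surely coincides with the event that $B(x,r_{v/n}(x))$ contains at least $j$ samples. That ball has $P$-mass $(v/n)M_{v/n}p(x)$. Hence
\begin{equation}\label{eq:beta}
\pr[V_j(x)>v]=\pr[nU>v\,M_{v/n}p(x)],\qquad U\sim\mathrm{Beta}(j,m+1-j).
\end{equation}
For $v\ge n$ both sides vanish. The density of $nU$ is
\[\frac{m(m-1)\cdots(m-j+1)}{n^j}\,\frac{s^{j-1}}{\Gamma(j)}\Big(1-\frac sn\Big)_+^{m-j}.\]
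It differs from the density of $\Gamma_j$ by at most $Cn^{-1}s^{j-1}(1+s^2)e^{-s/2}$. For $s\le n/2$ this follows by expanding the logarithm, and for $s>n/2$ by bounding the two densities separately. Put $S(s)=\pr[\Gamma_j>s]$. Integrating over $(0,s)$ if $s\le1$, and over $(s,\infty)$ otherwise, gives
\[|\pr[nU>s]-S(s)|\le Cn^{-1}s^je^{-s/4}.\]
The growth condition on $G$ justifies Fubini's theorem in
\begin{align*}
\E G(V_j(x))-\E G(\Gamma_j/z)&=\int_0^\infty G'(v)\big(\pr[V_j(x)>v]-S(vz)\big)dv\\
&=\int_0^\infty G'(v)\big(S(v(z-\delta_v))-S(vz)\big)dv+O(1/n).
\end{align*}
Now $\partial_zS(vz)=-v^jz^{j-1}e^{-vz}/\Gamma(j)$, and $|\partial_z^2S(vz)|\le Cv^j(1+v)e^{-p_*v}$ for $z\in[p_*,p^*]$. Taylor's formula gives the result.
\end{proof}

We record two consequences of the bound $|K|+|\partial_zK|\le C\pi(v)$, valid for $z\in[p_*,p^*]$. For $q,q'$ with values in that interval,
\begin{align}
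|\Lambda_n(q;u)-\Lambda_n(q';u)|&\le C\|q-q'\|_\infty[u]_\beta\,n^{-\beta/D},\label{eq:L1}\\
|\Lambda_n(q;u)|&\le C\min\{\|u\|_\infty,\ [u]_1n^{-1/D}\}.\label{eq:L2}
\end{align}
Also, $\Lambda_n(q;\cdot)$ is linear and vanishes on constants.

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
By \ref{A2},
\[\int(r_t-M_tr_t)\,d\mu=\frac1t\iint_{d(x,y)\le r_t(x)}(r_t(x)-r_t(y))\,d\mu(y)\,d\mu(x).\]
The integrand is antisymmetric, so the symmetric region $d(x,y)\le\min\{r_t(x),r_t(y)\}$ contributes zero. This proves \eqref{eq:pos}. For a one-sided pair, either $r_t(y)\ge(1-\eta)r_t(x)$, which puts $y$ in the shell appearing in \eqref{eq:AT}, or $r_t(x)-r_t(y)\ge c\eta t^{1/D}$. Markov's inequality bounds the mass of the second case and gives \eqref{eq:AT}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
All limits are along the given sequence, and $\ell=n^{-1/D}$. Choose $\rho>0$ so that every ball of radius $3\rho$ has mass at most $1/2$. Take a finite Lipschitz partition of unity whose members are supported in balls of radius $\rho$. Let $\chi$ be one member, supported in $B(x_0,\rho)$.

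By centering and rescaling a cutoff function, we obtain a Lipschitz $\zeta$ with $\zeta=1$ on $B(x_0,2\rho)$ and $\int\zeta\,d\mu=0$. For $z$ in a small open interval $I$ around $1$, the density $q_z=1+(z-1)\zeta$ has $[q_z]_\beta\le L/2$ and takes values in a fixed compact subset of $(p_*,p^*)$.

Fix $v_0>0$ and put
\[u_n=\chi\,r_{v_0/n}/\ell,\qquad\bar u_n=u_n-\int u_n\,d\mu .\]
Then $\|u_n\|_\infty\le C$ and $[u_n]_1\le C/\ell$, so $[u_n]_\beta\le C\ell^{-\beta}$. For a small fixed $\delta>0$, the density $p=q_z+\delta\ell^\beta\bar u_n$ lies in $\cP$. By \eqref{eq:L1},
\[\Lambda_n(p;p)-\Lambda_n(q_z;q_z)=\delta\ell^\beta\Lambda_n(q_z;u_n)+O(\ell^{2\beta}).\]
The left side is $o(\ell^\beta)$, by the hypothesis, \eqref{eq:first} and $\beta<D$. Therefore
\begin{equation}\label{eq:dagger}
\Lambda_n(q_z;u_n)\to0\qquad\text{for all }\chi,\ v_0>0\text{ and }z\in I.
\end{equation}
The rest of the proof uses only \eqref{eq:dagger}.

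Let $m_n(v)=\int(u_n-M_{v/n}u_n)\,d\mu$. For fixed $v$ and large $n$, the integrand vanishes outside $B(x_0,2\rho)$, and $q_z=z$ on that ball. Dominated convergence and \eqref{eq:dagger} give $\int K(v,z)m_n(v)\,dv\to0$ for $z\in I$.

The functions $m_n$ are uniformly bounded. They are locally equicontinuous on $(0,\infty)$, because nested neighborhoods give $|M_tu-M_{t'}u|\le2\|u\|_\infty(1-t/t')$ for $t<t'$. Any locally uniform subsequential limit $m$ satisfies
\[\int_0^\infty g'(v)v^km(v)e^{-zv}\,dv=0\qquad(z\in I).\]
By analyticity and uniqueness of Laplace transforms, $g'm=0$ almost everywhere. Since $m$ is continuous, \ref{A3} gives $m\equiv0$. Thus $m_n(v_0)\to0$. Summing over the partition of unity gives $v_0^{1/D}\Theta(v_0/n)\to0$.
\end{proof}

\section{Proof of the Rigidity Theorem}

The set $\cR$ is compact and metrizable for weak convergence. Because of the uniform lower mass bound, $\nu_j\to\nu$ implies convergence of supports: each point of $\spt\nu$ is a limit of points $x_j\in\spt\nu_j$, and each cluster point of such a sequence lies in $\spt\nu$.

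Reciprocity passes to limits. Indeed, if $x_j\to x$ and $y_j\to y$ are support points, then
\[\nu(B^\circ(x,|x-y|))\le\liminf_j\nu_j(B^\circ(x_j,|x_j-y_j|))\le\limsup_j\nu_j(B(y_j,|x_j-y_j|))\le\nu(B(y,|x-y|)).\]
So the family of all reciprocal measures is closed and invariant. A flat measure in $\cR$ lives on a subspace of dimension $D$. Hence the second assertion of Theorem~\ref{thm:rigid} follows from the first, which we now prove for a given family $\cM$.

\paragraph{Step 0: Reductions.}
Choose a linear subspace of least dimension that carries a member of $\cM$. The members it carries form a closed invariant family. Replace $\cM$ by this family and $\R^N$ by this subspace, so that no member is carried by a hyperplane. We have $N\ge1$, since members have no atoms. By compactness and Zorn's lemma, we may also assume that $\cM$ is \emph{minimal}, that is, it has no proper nonempty closed invariant subfamily. For $\nu\in\cM$, we write $E=\spt\nu$.

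No member gives positive mass to a hyperplane or a sphere $\Sigma$. Otherwise, take $x\in\Sigma\cap E$ at which $\Sigma$ has $\nu$-density one. A limit of $\nu_{x,r}$ as $r\to0$ would be a member of $\cM$ carried by a hyperplane. By compactness it follows that
\[\omega(\eta):=\sup_{\nu\in\cM,\ |w|=1}\nu\{y\in B(0,1):|w\cdot y|\le\eta\}\longrightarrow0\qquad(\eta\to0).\]
Fix $\sigma\in(0,1)$ with $\omega(2\sigma)\le c_0/2$. For all $\nu\in\cM$, $x\in E$, $r>0$ and unit vectors $w$,
\begin{equation}\label{eq:spread}
\nu\{y\in B(x,r):|w\cdot(y-x)|>2\sigma r\}\ge c_0r^D/2 .
\end{equation}
Since spheres are null, $\nu(B(x,r))$ is continuous in $r$, and reciprocity says that
\[R(x,y):=\nu(B(x,|x-y|))\]
is symmetric on $E\times E$. In particular, for $a,b,y\in E$,
\begin{equation}\label{eq:mono}
|a-y|\le|b-y|\quad\Longrightarrow\quad R(a,y)=R(y,a)\le R(y,b)=R(b,y).
\end{equation}

\paragraph{Step 1: The support extends behind every short chord.}
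\emph{There is $\eta>0$ with the following property. If $\nu\in\cM$, $a\in E$, $0<|a|\le\eta$ and $w=a/|a|$, then some $y\in E\cap B(0,1)$ has $w\cdot y\le-\eta$.}

Let $\eta\le\sigma/2$ and $\e=|a|$, and suppose that $w\cdot y>-\eta$ on $E\cap B(0,1)$. For $\rho\in(0,1)$, let
\[U_\rho=\{y\in E:R(a,y)\le\nu(B(0,\rho))\}.\]
By continuity of ball masses, $\nu(U_\rho)=\nu(B(0,\rho))$. Hence
\begin{equation}\label{eq:balance}
\int_0^1\nu\big(U_\rho\setminus B(0,\rho)\big)\,d\rho=\int_0^1\nu\big(B(0,\rho)\setminus U_\rho\big)\,d\rho .
\end{equation}
We show that the left side is larger when $\eta$ is small.

Let $y\in(E\cap B(0,\rho))\setminus U_\rho$. Then $R(a,y)>R(0,y)$, so \eqref{eq:mono} gives $|a-y|>|y|$. This means $w\cdot y<\e/2$, and therefore $|w\cdot y|\le\eta$. Also $|y|>\rho-2\e$, since otherwise $B(a,|a-y|)\subset B(0,\rho)$. So a given $y$ contributes only for $\rho$ in an interval of length $2\e$, and the right side of \eqref{eq:balance} is at most $2\e\,\omega(\eta)$.

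For the left side, \eqref{eq:spread} gives $y_0\in E\cap B(0,1/2)$ with $|w\cdot y_0|>\sigma$. By our supposition, $w\cdot y_0>\sigma$. On $Q=B(y_0,\sigma/2)$ we have $\sigma/2\le w\cdot y\le|y|<1$, and so
\[|y|-|y-a|=\frac{2a\cdot y-\e^2}{|y|+|y-a|}\ge\frac{\e\sigma}6=:2\delta .\]
Let $y,y'\in E\cap Q$ with $|y-y'|\le\delta$. Then $|y-a|+\delta\le|y'|$, so $B(y,|y-a|)\subset B(y',|y'|)$. Using symmetry twice,
\[R(a,y)=R(y,a)\le R(y',0)=R(0,y').\]
Thus $y\in U_\rho\setminus B(0,\rho)$ for all $\rho\in[|y'|,|y|)$. Averaging over $y'$, the left side of \eqref{eq:balance} is at least
\[\frac1{C_0\delta^D}\iint(|y|-|y'|)_+\,d\nu(y')\,d\nu(y)=\frac1{2C_0\delta^D}\iint\big||y|-|y'|\big|\,d\nu(y')\,d\nu(y),\]
where both integrals run over $y,y'\in Q$ with $|y-y'|\le\delta$.

Note that $\delta\le\sigma^2/24$. For $y\in E\cap B(y_0,\sigma/4)$ and $y'\in B(y,\delta)$, we therefore have $y'\in Q$ and
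\[\Big||y'|-|y|-\frac y{|y|}\cdot(y'-y)\Big|\le\frac{\delta^2}{2|y|}\le\sigma\delta .\]
By \eqref{eq:spread} in the direction $y/|y|$, a set of $y'$ of mass at least $c_0\delta^D/2$ has $\big||y'|-|y|\big|\ge\sigma\delta$. The left side of \eqref{eq:balance} is thus at least
\[\frac{c_0^2(\sigma/4)^D\sigma\delta}{4C_0}=c_1\e,\]
where $c_1>0$ does not depend on $\eta$, $\nu$ or $a$. Choosing $\eta$ with $2\omega(\eta)<c_1$ gives a contradiction.

\paragraph{Step 2: The support contains curves.}
Let $W$ be the closure of the set of chord directions $(a-b)/|a-b|$, where $a\ne b$ lie in the support of a member of $\cM$. Clearly $W=-W$.

Every $w\in W$ is a limit of directions of chords shrinking to any given point $x$ of any given support. To see this, let $O$ be an open set of directions that meets $W$. The members with no chord direction in $O$ form a proper closed invariant subfamily, which is empty by minimality. So a limit of $\nu_{x,r}$ as $r\to0$ has a chord direction in $O$. Hence $E$ has such chords arbitrarily near $x$.

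Fix $\nu\in\cM$ from now on. Let $x\in E$, $w\in W$ and $s>0$. Choose $a_j,b_j\to x$ in $E$ with $(a_j-b_j)/|a_j-b_j|\to-w$. Applying Step 1 to $\nu_{b_j,s}$ and passing to a limit gives $y\in E\cap B(x,s)$ with $w\cdot(y-x)\ge\eta s$. Iterate this step, interpolate linearly, and let $s\to0$. The Arzel\`a--Ascoli theorem yields a $1$-Lipschitz curve
\begin{equation}\label{eq:curve}
\gamma_{x,w}:[0,\infty)\to E,\qquad\gamma_{x,w}(0)=x,\qquad w\cdot\big(\gamma_{x,w}(s')-\gamma_{x,w}(s)\big)\ge\eta(s'-s)\quad(s'>s).
\end{equation}

If $N=1$, then $E=\R$. Hence $D=1$ and $\nu$ has a density bounded above and below. Its blow-up at a Lebesgue point is a flat member of $\cM$, and we are done. Assume from now on that $N\ge2$.

\paragraph{Step 3: Neighborhood radii are stationary.}
By \eqref{eq:curve}, every sphere centered at a point $x\in E$ meets $E$. So $r\mapsto\nu(B(x,r))$ is a continuous increasing bijection of $(0,\infty)$. In the rest of this proof $r_t(x)$ denotes its inverse, which is $1$-Lipschitz in $x$.

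Let $\gamma$ be one of the curves \eqref{eq:curve}. By Fubini's theorem, almost every $s_0>0$ has the following two properties:
\begin{itemize}
\item the derivative $e=\gamma'(s_0)$ exists and is nonzero;
\item for almost every $t$, the function $s\mapsto r_t(\gamma(s))$ has a derivative $\kappa_t$ at $s_0$.
\end{itemize}
Call $x=\gamma(s_0)$ \emph{good}. Good points are dense in $E$, since curves start at every point. Fix a good $x$.

Choose $\e_j\to0$ such that $\nu_{x,\e_j}$ converges. The support of the limit contains the line $\R e$. By Step 0, it also contains a basis $u_1,\dots,u_N$ of $\R^N$. Choose $a_{i,j}\in E$ with $(a_{i,j}-x)/\e_j\to u_i$. We claim that, for almost every $t$,
\begin{equation}\label{eq:stat}
\frac{r_t(a_{i,j})-r_t(x)}{\e_j}\longrightarrow0\qquad(i=1,\dots,N).
\end{equation}

Some $u_i$ is not parallel to $e$. The chords $\pm(u_i-\lambda e)$, $\lambda\in\R$, show that $W$ contains a great circle through $e/|e|$. In particular, every vector is orthogonal to some element of $W$. Let $W_0$ be a countable dense subset of $W$.

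Call a unit vector $\theta$ a \emph{crossing direction} at radius $\rho>0$ if the following holds. Whenever $b_j\to x$ and $\rho_j\to\rho$, there are $y_j\in E$ with $y_j\to x+\rho\theta$ and $|b_j-y_j|=\rho_j$ for large $j$.

For $w\in W_0$, put $h(s)=|\gamma_{x,w}(s)-x|$. Only countably many values are taken by $h$ on a whole interval. For any other $\rho>0$, let $s^*=\inf\{s:h(s)>\rho\}$. Every neighborhood of $s^*$ contains points with $h<\rho$ and points with $h>\rho$. By the intermediate value theorem, $\theta=(\gamma_{x,w}(s^*)-x)/\rho$ is a crossing direction. Since $\rho\le s^*$, \eqref{eq:curve} gives $\theta\cdot w\ge\eta$. So, outside a countable set of radii,
\begin{equation}\label{eq:cross}
\text{each }w\in W_0\text{ has a crossing direction }\theta\text{ with }\theta\cdot w\ge\eta .
\end{equation}

Fix $t$ such that $\kappa=\kappa_t$ exists and \eqref{eq:cross} holds at $\rho=r_t(x)$. This excludes only a null set. The quotients in \eqref{eq:stat} are bounded. Pass to any subsequence along which they converge, with limits $\Delta_1,\dots,\Delta_N$. We must show that these limits vanish.

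Let $\theta$ be a crossing direction, and fix $i$ and $\lambda\in\R$. Put $b_j=\gamma(s_0+\lambda\e_j)$ and $\xi=\theta\cdot(u_i-\lambda e)$. Choose $y_j\in E$ with $y_j\to x+\rho\theta$ and $|b_j-y_j|=r_t(b_j)$, so that $R(b_j,y_j)=t$. Then
\[|b_j-y_j|-|a_{i,j}-y_j|=\e_j(\xi+o(1)),\qquad
r_t(a_{i,j})-|a_{i,j}-y_j|=\e_j(\xi+\Delta_i-\lambda\kappa+o(1)).\]
If $\xi>0$, then \eqref{eq:mono} gives $R(a_{i,j},y_j)\le t$ for large $j$, that is, $|a_{i,j}-y_j|\le r_t(a_{i,j})$. If $\xi<0$, both inequalities reverse. Hence
\begin{equation}\label{eq:sign}
\xi\,(\xi+\Delta_i-\lambda\kappa)\ge0\qquad\text{for all }\lambda\in\R .
\end{equation}
If $\theta\cdot e=0$, choose $i$ with $\theta\cdot u_i\ne0$ and let $\lambda\to\pm\infty$ in \eqref{eq:sign}. This gives $\kappa=0$. If $\theta\cdot e\ne0$, then $\xi$ changes sign at $\lambda=\theta\cdot u_i/\theta\cdot e$. The second factor in \eqref{eq:sign} must vanish there, so
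\begin{equation}\label{eq:Delta}
\Delta_i=\kappa\,\frac{\theta\cdot u_i}{\theta\cdot e}\qquad(i=1,\dots,N).
\end{equation}

Suppose that $\kappa\ne0$. Then every crossing direction has $\theta\cdot e\ne0$, and \eqref{eq:Delta} determines the vector $\theta/(\theta\cdot e)$. So all crossing directions lie on one line. But $W_0$ contains vectors arbitrarily close to orthogonal to that line, which contradicts \eqref{eq:cross}. Hence $\kappa=0$.

Finally, apply \eqref{eq:cross} with $w$ close to $e/|e|$ to get a crossing direction with $\theta\cdot e>0$. Then \eqref{eq:Delta} gives $\Delta_i=0$ for every $i$. This proves \eqref{eq:stat}.

\paragraph{Step 4: The measure is flat.}
The function $\Phi(z)=\int e^{-|z-y|^2}d\nu(y)$ is real analytic on $\R^N$, since $\nu$ has polynomial growth. For $z\in E$,
\[\Phi(z)=\int_0^\infty e^{-r_t(z)^2}\,dt .\]
We have $r_t\ge(t/C_0)^{1/D}$, and $r_t$ is $1$-Lipschitz. So dominated convergence and \eqref{eq:stat} give $\nabla\Phi(x)\cdot u_i=0$ for all $i$ at each good point $x$. By density, $\nabla\Phi=0$ on $E$.

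By \eqref{eq:spread}, a $C^1$ function that vanishes on $E$ has zero gradient on $E$. By induction, every derivative of $\Phi$ of positive order vanishes on $E$. Thus $\Phi$ is constant. The Fourier transform of the Gaussian has no zeros and $\nu$ is tempered, so $\nu$ is a multiple of Lebesgue measure on the subspace chosen in Step 0. \qed

\section{Proofs of the Bias Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Let $t=\min\{v/n,1\}$. The contribution of $v$ to $\Lambda_n(p;p)$ is
\[\frac1t\iint_{d(x,y)\le r_t(x)}K(v,p(x))\,(p(x)-p(y))\,d\mu(y)\,d\mu(x).\]
On mutual pairs, symmetrization replaces the integrand by
\[\tfrac12\big(K(v,p(x))-K(v,p(y))\big)(p(x)-p(y)).\]
These pairs therefore contribute at most $C\pi(v)t^{2\beta/D}$ in absolute value. One-sided pairs contribute at most $C\pi(v)t^{\beta/D}A(t)$. With \eqref{eq:first}, this proves \eqref{eq:upper}. If $A(t)\to0$, dominated convergence gives $\Bias_n=o(n^{-\beta/D})$.

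Suppose that $\mu(B(x,r))/r^D$ converges almost everywhere, as it does for rectifiable measures \cite[Chapter 16]{Mat}. Then $t^{-1/D}r_t$ converges boundedly almost everywhere, hence in $L^1(\mu)$. By \ref{A1}, the operators $M_t$ are uniformly bounded on $L^1(\mu)$. They converge to the identity on continuous functions, and so on all of $L^1(\mu)$. Therefore $\Theta(t)\to0$. The first term in \eqref{eq:AT} tends to $1-(1-\eta)^D$. Letting $\eta\to0$ gives $A(t)\to0$.

For the converse, Lemma~\ref{lem:sep} gives $\Theta(1/n)\to0$. Then \eqref{eq:AT} and \ref{A4} give $A(1/n)\to0$. The sets $\{(x,y):d(x,y)\le r_t(x)\}$ increase with $t$ and have mass $t$, so $|tA(t)-t'A(t')|\le2|t-t'|$. It follows that $A(t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from \eqref{eq:upper}. For the lower bound, we prove the following claim.

\emph{If $\Theta(v/n)\to0$ for all $v>0$ along some sequence of sample sizes, then $\mu$ has a flat tangent measure at almost every point, and $D$ is an integer.}

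Together with Lemma~\ref{lem:sep}, the claim shows that $\liminf_n n^{\beta/D}\Bias_n>0$ under the hypotheses of the theorem.

Put $\ell=n^{-1/D}$ and $t=v/n$. For $H>0$, let
\[J_n^{v,H}(x)=\ell^{-2D-1}\int_{B(x,H\ell)}\int\mathbf 1\{r_t(z)<|y-z|\le r_t(y)\}\,(r_t(y)-r_t(z))\,d\mu(z)\,d\mu(y).\]
By Fubini's theorem and \eqref{eq:pos}, $\int J_n^{v,H}d\mu\le C_0H^Dv^{1+1/D}\Theta(v/n)\to0$. Pass to a subsequence along which, for almost every $x$, $J_n^{v,H}(x)\to0$ for all rational $v>0$ and all positive integers $H$. Fix such an $x$, and let $\nu\in\cR$ be a subsequential limit of $\mu_{x,\ell}$.

We check that $\nu$ is reciprocal. If it is not, there are $y,z\in\spt\nu$ at distance $s$, a rational $v$ and $\delta\in(0,s)$ with
\[\nu(B^\circ(z,s-\delta))>v>\nu(B(y,s+\delta)).\]
The same inequalities hold for $\mu_{x,\ell}$ far along the subsequence. In the rescaled coordinates, $r_t/\ell$ is the radius of a ball of $\mu_{x,\ell}$-mass $v$. This radius is at most $s-3\delta/4$ on $B(z,\delta/4)$ and at least $s+3\delta/4$ on $B(y,\delta/4)$. Distances between points of these two balls lie in $[s-\delta/2,s+\delta/2]$. So every such pair is one-sided, with a difference of radii of at least $\delta$. Both balls have $\mu_{x,\ell}$-mass bounded below. This contradicts $J_n^{v,H}(x)\to0$ for $H>|y|+\delta$.

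We now use a theorem of Preiss \cite{Pre} (see \cite[Theorem 14.16]{Mat}). For a Radon measure $\mu$ on $\R^N$ and $\mu$-almost every $x$, if $\nu\in\Tan(\mu,x)$ and $y\in\spt\nu$, then the translate $\nu(y+\cdot)$ lies in $\Tan(\mu,x)$. By its definition, $\Tan(\mu,x)$ is also closed under dilations, positive multiples and nonzero weak limits. So for almost every $x$, the reciprocal members of $\cR\cap\Tan(\mu,x)$ form a nonempty closed invariant family. By Theorem~\ref{thm:rigid}, this family contains a flat measure, and $D$ is an integer. This proves the claim.

It remains to construct a single density when $\beta<1$. By the claim and the proof of Lemma~\ref{lem:sep}, \eqref{eq:dagger} cannot hold along the full sequence of integers. So there are $\chi$, $v_0$, $z$ and $c>0$ with $|\Lambda_n(q_z;u_n)|\ge c$ for infinitely many $n$. Among these choose $n_1<n_2<\cdots$ so that $\ell_i=n_i^{-1/D}$ satisfies $\ell_{i+1}\le\ell_i/2$ and $\ell_{i+1}/\ell_i\to0$. Set
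\[p=q_z+\delta\sum_{i\ge1}\ell_i^\beta\,\bar u_{n_i}.\]
Since $\beta<1$, we have $\sum_i\ell_i^\beta\min\{1,s/\ell_i\}\le Cs^\beta$ for all $s>0$. Hence $p\in\cP$ for a small $\delta>0$ that does not depend on the chosen sequence. By \eqref{eq:L1} and \eqref{eq:L2}, for $i\ge2$,
\[\Lambda_{n_i}(p;p)=\delta\ell_i^\beta\Lambda_{n_i}(q_z;u_{n_i})+O\big(\ell_1^\beta\ell_i^\beta+\ell_{i-1}^{\beta-1}\ell_i+\ell_{i+1}^\beta\big).\]
If $n_1$ is large enough, this is at least $c\delta\ell_i^\beta/2$ in absolute value for all large $i$. Now apply \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
Let $G_1(v)=g(v)-vg'(v)$ and $G_0(v)=kg'(v)$. Then
\[\E\tilde F=\int\big(p(x)\,\E G_1(V_k(x))+\E G_0(V_{k+1}(x))\big)\,d\mu(x),\]
where $V_k$ uses $n-1$ samples and $V_{k+1}$ uses $n$. Apply Lemma~\ref{lem:exp} to both terms, with $z=p(x)$. Since $k\,\E g'(\Gamma_{k+1}/z)=\E[\Gamma_kg'(\Gamma_k/z)]$, the leading terms sum to $zf(z)$. The coefficients of $\delta_v$ sum to
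\[-z\,v g''(v)\frac{v^kz^{k-1}e^{-vz}}{\Gamma(k)}+kg''(v)\frac{v^{k+1}z^ke^{-vz}}{\Gamma(k+1)}=0 .\]
Integrating the remainders gives \eqref{eq:balbias}.

For \eqref{eq:exact}, let $\bar p_u(x)$ be the $\mu$-average of $p$ over a ball about $x$ of $P$-mass $u$. That ball has $\mu$-mass $u/\bar p_u(x)$. The two neighbor balls above have $P$-masses $U\sim\mathrm{Beta}(k,n-k)$ and $U'\sim\mathrm{Beta}(k+1,n-k)$. Since $\E\log U=\psi(k)-\psi(n)$,
\[\E\hat F+\log n-\psi(n)=\int p\,\E\log\bar p_U\,d\mu .\]
The density of $U'$ at $u$ is $nu/k$ times that of $U$. Hence
\[\E\frac k{V_{k+1}(x)}=\E\frac{k\,\bar p_{U'}(x)}{nU'}=\E\,\bar p_U(x).\]
Substituting both identities into $\tilde F=\hat F+1-\int k/V_{k+1}\,d\mu$ gives \eqref{eq:exact}.
\end{proof}

\section{Proofs of the Variance and MSE Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
By \eqref{eq:beta}, $\E V_j(x)^s$ is bounded uniformly in $n$ and almost every $x$, for each fixed $s>-j$. Let $G$ be $g$ or $G_1$, and put $T=\sum_iG(V_k(X_i))$. Let $T^-$ be the same sum after deleting $X_n$, keeping the normalization $n$. The Efron--Stein inequality gives $\Var[T]\le n\E(T-T^-)^2$.

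Let $I_i$ indicate that $X_n$ is among the $k$ nearest neighbors of $X_i$, and put $H_i=|G(V_k(X_i))|+|G(V_{k+1}(X_i))|$. Then
\[|T-T^-|\le|G(V_k(X_n))|+\sum_{i<n}I_iH_i .\]
The first term has bounded second moment. For the sum, choose $s>2$ with $sa_0<k$, and put $w_i=(1+n\,d(X_i,X_n)^D)^{-2}$. H\"older's inequality gives
\[\sum_{i<n}I_iH_i\le Y^{1-1/s}Z^{1/s},\qquad Y=\sum_{i<n}w_i,\quad Z=\sum_{i<n}I_iH_i^sw_i^{1-s}.\]
Given $X_n$, the variable $Y$ is a sum of independent variables in $[0,1]$, and its mean is bounded by \ref{A1}. So every moment of $Y$ is bounded. When $I_i=1$, \ref{A1} gives $w_i^{-1}\le C(1+V_k(X_i))^2$. By exchangeability, $I_i=1$ has probability $k/(n-1)$ given $X_i$ and its ordered neighbor distances. Hence
\[\E Z\le Ck\,\E\big[H_1^s(1+V_k(X_1))^{2s}\big]\le C.\]
Since $s>2$, a second use of H\"older's inequality bounds $\E[Y^{2-2/s}Z^{2/s}]$. Thus $\Var[T/n]\le C/n$.

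For the integral in \eqref{eq:bal}, repeat the argument for $T=n\int G_0(V_{k+1}(x))\,d\mu(x)$, replacing sums over $i$ by integrals against $n\mu$. Now $Y$ is bounded deterministically, and $X_n$ is among the $k+1$ nearest neighbors of $x$ with probability $(k+1)/n$. The moment condition becomes $s(a_0+1)<k+1$, which holds for some $s>2$ when $k>2a_0+1$. Replacing the integral by an average over $n$ draws from $\mu$ preserves the mean and adds at most $n^{-1}\int\E G_0(V_{k+1})^2d\mu\le C/n$ to the variance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We start with (iii), following \cite{BM}. By \eqref{eq:est}, $f$ is $z^k$ times a Laplace transform, so $\varphi$ is smooth. Let $\zeta\not\equiv0$ be Lipschitz with mean zero. The function $\tau\mapsto\int\varphi(1+\tau\zeta)\,d\mu$ has nonzero second derivative at $0$, hence nonzero first derivative at some small $\tau$. Le Cam's two-point method, applied to $\tau$ and $\tau+n^{-1/2}$, gives the lower bound $c/n$.

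Next let $h=n^{-2/(4\beta+D)}$. A maximal $3h$-separated set has order $h^{-D}$ points. Pair up the tent functions $(1-d(\cdot,x)/h)_+$ centered at these points, discarding one if necessary. In each pair, subtract a multiple of one tent from the other to get a function $\zeta_i$ of mean zero. By \ref{A1}, the $\zeta_i$ are uniformly bounded and $C/h$-Lipschitz, with $\int\zeta_i^2\,d\mu\asymp h^D$. Their supports are disjoint.

For a small fixed $\delta>0$ and any signs $s_i$, the density $p_s=1+\delta h^\beta\sum_is_i\zeta_i$ lies in $\cP$. Taylor's formula gives $|\int\varphi(p_s)\,d\mu-\varphi(1)|\ge c\delta^2h^{2\beta}$. With $s,s'$ independent and uniform, the $\chi^2$ divergence of the mixture of the $n$-sample laws from $\mu^{\otimes n}$ satisfies
\[1+\chi^2=\E\Big(1+\delta^2h^{2\beta}\sum_is_is_i'\int\zeta_i^2\,d\mu\Big)^n\le\exp(C\delta^4n^2h^{4\beta+D})=e^{C\delta^4}.\]
Le Cam's method gives the lower bound $ch^{4\beta}$, which proves (iii).

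Part (i) follows from Theorems~\ref{thm:main} and \ref{thm:var} together with (iii). Part (ii) follows from Theorems~\ref{thm:bal} and \ref{thm:var}.
\end{proof}

\end{document}
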